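# The Price of Updating a Set of Probabilities: Constant, Cube Root, or Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose uncertainty is a set $\mathcal P$ of distributions observes $X$, forms new beliefs about $Y$, and then acts by the minimax criterion. Her beliefs should not depend on the loss function that she happens to face. We ask by what factor her worst-case loss must exceed that of an agent who commits in advance to the best plan for the loss function at hand. For conditioning, and for every calibrated update rule, this factor is unbounded even when all variables are binary. We determine its best possible order. With $n$ observations, $k$ outcomes, and $d$ actions, it is bounded independently of $n$ if $d=2$ or $k\le3$. It is $\Theta(n^{1/3})$ if $d=3$ and $k\ge4$, and $\Theta(n^{1/2})$ if $d\ge4$ and $k\ge4$. The upper bounds hold for every $\mathcal P$ and every nonnegative loss function, and are attained by updating to a single distribution. The lower bounds hold for all update rules. If the number of actions is unrestricted, the factor is $\Theta(k\sqrt n)$ for single distributions and $\Theta(\sqrt{n\min(n,k)})$ for sets, with absolute constants.

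## 1. Introduction

A Bayesian agent can separate learning from acting. She conditions her prior on what she sees, and the resulting posterior is optimal for every loss function. An agent who holds a set $\mathcal P$ of priors and uses the minimax criterion cannot in general do this. Grünwald and Halpern (2011) (GH from now on) ask how such an agent should update. They show that conditioning is minimax optimal if $\mathcal P$ is *rectangular* in the sense of Epstein and Schneider (2003), and give a condition under which ignoring the observation is optimal. For general $\mathcal P$, the optimal plan is obtained by conditioning a least favorable distribution, but that distribution changes with the loss function.

This leaves open what the agent should *believe* when $\mathcal P$ has no special structure. We consider three questions.

1. Does every $\mathcal P$ have an update that is close to minimax optimal for all loss functions at once?
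2. When it does not, how much must be lost?
3. Does it help if the updated beliefs are a set of distributions rather than a single one?

We answer all three, up to constant factors.

**1.1 The Price of an Update** The *price* of an update is the largest ratio, over nonnegative loss functions, between the worst-case loss of acting on the update and the a priori minimax loss. The positive results of GH describe updates of price 1. Outside those cases, the usual rules can do very badly. If all we know is that a test errs with probability at most $\epsilon$, then conditioning on its result has price at least $1/(2\epsilon)$ (Example 2.2).

**1.2 A Trichotomy** Let $n$, $k$, and $d$ be the numbers of observations, outcomes, and actions. Our main result (Theorem 3.1) gives the best price that can be guaranteed for all $\mathcal P$, for fixed $k$ and $d$:

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
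| $k\le3$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $k\ge4$ | $\Theta(1)$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/2})$ |

Thus, for yes-or-no decisions, and for decisions about at most three hypotheses, the Bayesian separation survives up to a constant. Every $\mathcal P$ has one posterior that serves all loss functions, however large the observation space. This matters because $X$ is typically a whole sample, so that $n$ is enormous. With four hypotheses and three actions, no update rule has this property.

**1.3 Single Distributions and Sets** Every entry of the table is attained by an update that outputs a single distribution. Sets help only through the dependence on $k$. With any number of actions, they improve the worst-case price by a factor of order $\sqrt k$ when $k\le n$ (Theorem 6.1).

Section 2 gives the definitions and Section 3 states the main theorem. Sections 4 and 5 contain the upper and lower bounds, and Section 6 treats unrestricted action sets. Section 7 discusses related work. The proofs are in the appendix.

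## 2. Notation and Definitions

Logarithms are to base 2, inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $\Delta(S)$ for the set of distributions on $S$.

**2.1 Decision Settings** Following GH, a *decision setting* is a tuple $(\mathcal X,\mathcal Y,\mathcal A,\mathcal P)$. The sets $\mathcal X$, $\mathcal Y$, and $\mathcal A$ have finite sizes $n\ge1$, $k\ge2$, and $d\ge2$, and $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty and closed. A *loss function* is a map $L:\mathcal Y\times\mathcal A\to[0,\infty)$. We take losses to be nonnegative so that ratios are meaningful; they may be arbitrarily large.

A randomized action $\alpha\in\Delta(\mathcal A)$ has the loss vector $L_\alpha(y)=\sum_a\alpha(a)L(y,a)$. A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$, and $L_\delta(x,y)=L_{\delta(x)}(y)$. For $f:\mathcal X\times\mathcal Y\to[0,\infty)$, let
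$$\|f\|=\max_{\Pr\in\mathcal P}E_{\Pr}[f].$$
The *a priori minimax loss* is $v(L)=\min_\delta\|L_\delta\|$.

**2.2 Updates** An update rule $\Pi$ maps $\mathcal P$ and $x$ to a nonempty set of distributions. Only the marginals on $\mathcal Y$ affect decisions. So, for fixed $\mathcal P$, we define an *update* to be any family $K=(K_x)_{x\in\mathcal X}$ of nonempty subsets of $\Delta(\mathcal Y)$. It is *precise* if each $K_x$ is a singleton $\{q_x\}$. A decision rule $\delta$ is *based on* $K$ if, for each $x$, $\delta(x)$ minimizes $\sup_{q\in K_x}E_q[L_\alpha]$ over $\alpha\in\Delta(\mathcal A)$.

**Definition 2.1:** The *price* of $K$ is the least $C\in[0,\infty]$ such that $\|L_\delta\|\le C\,v(L)$ for every loss function $L$ and every $\delta$ based on $K$. Let $\mathrm{price}(n,k,d)$ be the supremum, over decision settings of these sizes, of the infimum of the prices of all updates. Define $\mathrm{price}^\circ(n,k,d)$ in the same way using precise updates. We write $d=\infty$ if one update must serve all finite action sets. ∎

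The update may depend in any way on the decision setting, but not on $L$.

**Example 2.2:** Let $\mathcal X=\mathcal Y=\mathcal A=\{0,1\}$, let $L(y,a)=|y-a|$, and let $\mathcal P=\{\Pr:\Pr(X\ne Y)\le\epsilon\}$, where $\epsilon>0$. Predicting the observed value shows that $v(L)\le\epsilon$. However, conditioning $\mathcal P$ on any nonempty set of observations leaves every distribution on $\mathcal Y$ possible. The agent then tosses a fair coin and incurs expected loss $1/2$.

So conditioning, ignoring the observation, and $\mathcal C$-conditioning (conditioning on the cell of a partition) all have price at least $1/(2\epsilon)$. The same holds for every rule that is calibrated in the sense of GH (Definition 6.2), since the $\mathcal Y$-marginals of such a rule are those obtained by conditioning on a set of observations. ∎

## 3. The Optimal Price

**Theorem 3.1:** *Fix $k,d\ge2$, and let*
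$$\gamma=\begin{cases}0&\text{if }d=2\text{ or }k\le3,\\ 1/3&\text{if }d=3\text{ and }k\ge4,\\ 1/2&\text{if }d\ge4\text{ and }k\ge4.\end{cases}$$
*There are $c,C>0$, depending only on $k$ and $d$, such that for all $n\ge 1$,*
$$c\,n^\gamma\le\mathrm{price}(n,k,d)\le\mathrm{price}^\circ(n,k,d)\le C\,n^\gamma.$$

The upper bounds are Theorems 4.2, 4.3, and 6.1(a). The lower bounds are Theorem 5.2, together with the fact that every price is at least 1.

Ties play no role. The upper bounds hold however the agent breaks them, and each lower bound exhibits a loss function for which *every* rule based on the update is bad. The lower bounds also hold for convex $\mathcal P$, since taking the convex hull does not change $\|\cdot\|$.

## 4. Updates with a Small Price

We first reduce all loss functions to a simple family. In an *exclusion problem*, the agent names an outcome $y$ and loses $2^{t_y}$ if it occurs.

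For $B\subseteq\mathcal X$, let
$$c_y(B)=\max_{\Pr\in\mathcal P}\Pr(X\in B,\,Y=y).$$
This set function is monotone and subadditive. The *support* of $t\in(\mathbb Z\cup\{\infty\})^{\mathcal Y}$ is $S(t)=\{y:t_y<\infty\}$. Call $t$ *feasible* if $\mathcal X$ can be partitioned into possibly empty sets $B_y(t)$, $y\in S(t)$, with
$$c_y(B_y(t))\le2^{-t_y}.$$
Fix one such partition for each feasible $t$, and put $B_y(t)=\emptyset$ for $y\notin S(t)$. The *label* of $t$ at $x$ is the $y$ with $x\in B_y(t)$. The partition is a good plan for problem $t$, and the label is the outcome that this plan names.

An agent with posterior $q_x$ names an outcome that minimizes $2^{t_y}q_x(y)$. No single posterior need reproduce the labels of all problems. We therefore allow problem $t$ to name $y$ on a somewhat larger set $W(t,y)$. The next result identifies the only obstruction to doing so consistently.

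Let $T$ be a finite set of feasible vectors with supports of size at least 2. Suppose that sets $W(t,y)\subseteq\mathcal X$ are given for $t\in T$ and $y\in S(t)$. A *conflict at $x$* consists of a nonempty $R\subseteq\mathcal Y$, reals $(u_y)_{y\in R}$, a real $\lambda\ge0$, and vectors $(t^y)_{y\in R}$ in $T$ such that, for all $y\in R$,
$$y\in S(t^y)\subseteq R,\qquad x\notin W(t^y,y),\qquad \min_{z\in S(t^y)\setminus\{y\}}(t^y_z+u_z)=t^y_y+u_y+\lambda.\tag{1}$$
In words, under the belief proportional to $2^u$, every outcome in $R$ is named by a problem that is not allowed to name it.

**Proposition 4.1:** *Let $\rho\ge1$. Suppose that, for every finite set $T$ of feasible vectors with supports of size between 2 and $d$, there are sets $W(t,y)$ with $c_y(W(t,y))\le\rho2^{-t_y}$ and with no conflict at any $x$. Then some precise update has price at most*
$$4\rho d^3k^2\min\{k^{d-1},(d+1)^{k-1}\}.$$

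We build $W(t,y)$ mainly from the sets $B_y(i)$ of other problems $i$. Such a set is cheap if $i_y\ge t_y$. What must be controlled is the number of different sets that one problem borrows.

**Theorem 4.2:**

(a) *For all $n$ and $k$, $\mathrm{price}^\circ(n,k,2)\le64k^4$.*

(b) *There is an absolute constant $C$ such that $\mathrm{price}^\circ(n,k,d)\le Cd^5$ for all $n$, all $d$, and $k\le3$.*

For part (a), a maximal feasible vector with a given two-element support is determined by one coordinate, so the borrowed sets form a geometric series. For part (b), we show that a conflict can be resolved by a vector two of whose coordinates are nearly known to each problem involved. With three outcomes, that leaves boundedly many choices.

**Theorem 4.3:** *For every $k$ there is a constant $C_k$ such that $\mathrm{price}^\circ(n,k,3)\le C_kn^{1/3}$ for all $n$.*

With three actions, a maximal vector is determined by two coordinates, so it can be viewed as an edge of a graph. Conflicts give cycles in this graph. The exponent reflects the fact that a graph with $m$ edges has $O(m^{3/2})$ triangles, although the proof must also handle longer cycles and unequal stakes.

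## 5. Limits on All Update Rules

One construction gives both lower bounds. It uses unnormalized measures; Lemma A.1 converts these to probabilities at the cost of a factor of 2.

**Example 5.1:** Let $r\in\{2,3\}$, $\rho=n^{1/r}$, $\mathcal X=\{1,\dots,n\}$, and $\mathcal Y\supseteq\{1,2,3,4\}$. Define scales and weights by
$$s_x(1)=s_x(2)=1,\quad s_x(3)=n^x,\quad s_x(4)=n^{-x};\qquad w_2=1,\quad w_3=\rho,\quad w_1=w_4=\rho^{r-1}.$$
The measure $\mu_0$ gives mass 1 to each pair $(x,2)$. For $x\in\mathcal X$, the measure $\mu_x$ gives mass $w_ys_x(y)$ to $(x,y)$ for $y\in\{1,3,4\}$. All other masses are 0. Choose $\eta>0$ so that each measure has total mass at most $1/\eta$.

Let $e_{x,y}$ be the loss vector with entry $1/s_x(y)$ at $y$ and 0 elsewhere. Write $y^+=y+1$ for $y<r$, and $r^+=1$. We describe loss functions by the loss vectors of their actions.

- $L_1$ has the *default* action $e_{x,1}+\eta\mathbf1$ and the *alternative* $e_{x,2}/4$. Neither depends on $x$.
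- For $x\in\mathcal X$ and $2\le y\le r$, $L_{x,y}$ has the default action $e_{x,y}+\eta\mathbf1$ and the alternatives $e_{x,z}/4$ for $z\in\{y^+,3,4\}\setminus\{y\}$.

These loss functions have at most four actions if $r=2$, and at most three if $r=3$.

To keep the default at $x$, the agent must regard $y$ as less likely than $y^+$, in the units $s_x$. She cannot do this all the way around the cycle $1,\dots,r$. Giving up the default of some $L_{x,y}$ at the single observation $x$ costs a factor of order $\rho$. So does giving up the default of $L_1$ at every observation. Outcomes 3 and 4 are what let $L_{x,y}$ avoid almost all loss at observations other than $x$. ∎

**Theorem 5.2:** *If $k\ge4$, then $\mathrm{price}(n,k,3)\ge n^{1/3}/32$, and $\mathrm{price}(n,k,d)\ge n^{1/2}/32$ for $d\ge4$.*

## 6. Arbitrarily Many Actions

When the action set is unrestricted, we can determine the dependence on both $n$ and $k$.

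**Theorem 6.1:** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $k\ge2$,*

(a) $c\,k\sqrt n\le\mathrm{price}^\circ(n,k,\infty)\le k\sqrt n$;

(b) $c\sqrt{n\min(n,k)}\le\mathrm{price}(n,k,\infty)\le2\sqrt{n\min(n,k)}$.

*The lower bounds use only $2n$ actions.*

The update in part (a) has a simple form. Choose a distribution $\pi$ on $\mathcal P$ that maximizes $\sum\log E_\pi[\Pr(x,y)^2]$, where the sum is over the pairs that are possible under $\mathcal P$. Then let $q_x(y)$ be proportional to $(E_\pi[\Pr(x,y)^2])^{1/2}$.

The lower bounds also show that the constants in Theorem 4.2 must grow with $k$ in part (a), and with $d$ in part (b).

## 7. Discussion and Related Work

The closest earlier results concern exact optimality for special sets $\mathcal P$. Besides those of GH, the classical one is due to Huber and Strassen (1973). For two composite hypotheses given by 2-alternating capacities, a single likelihood ratio is minimax at every threshold. Theorem 4.2 is an approximate counterpart with no assumption on the hypotheses. It provides a single statistic, though not a least favorable distribution. Van Ommen, Koolen, Feenstra, and Grünwald (2016) study coarse data with a known marginal. They obtain an update that is optimal for a class of symmetric losses when the possible messages form a graph or a matroid.

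A second line of work restores consistency by changing the question. Hanany and Klibanoff (2007) let the update depend on the decision problem. Lim (2026) and Lim and Park (2026) change the a priori criterion. Our results measure what is lost if we do neither. Iancu, Petrik, and Subramanian (2015) compare time-inconsistent and time-consistent risk measures by multiplicative factors, which is similar in spirit.

Asking one prediction to serve many losses is the theme of omniprediction (Gopalan, Kalai, Reingold, Sharan, & Wieder, 2022), where the distribution is fixed. Fröhlich and Williamson (2024) raise the issue for sets of distributions, and show that imprecise forecasts can be needed when the loss function is unknown.

Several ingredients of the proofs are known. The case $k=d=2$ of Theorem 4.2 is essentially the fact that nearly optimal decompositions for a couple of Banach lattices can be chosen monotone (Cwikel & Keich, 2001). Step 1 of the proof of Proposition 4.1 is a Collatz–Wielandt argument from nonlinear Perron–Frobenius theory (Nussbaum, 1986; Akian, Gaubert, & Guterman, 2012). The upper bounds in Theorem 6.1 are a short application of the ellipsoid of John (1948), in the form given by Kiefer and Wolfowitz (1960). Goemans, Harvey, Iwata, and Mirrokni (2009) use that ellipsoid in a similar way for submodular functions. To our knowledge, the trichotomy and the lower bounds are new.

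The results have limits. We have not optimized the constants, and Theorems 4.2 and 4.3 do not come with efficient algorithms. The lower bounds use probabilities and losses that range over many orders of magnitude, so they concern relative rather than additive error. Finally, we treat one observation followed by one decision. It would be interesting to know the price when observations and decisions alternate.

## Appendix A. Proofs

For a compact set $\mathcal M$ of nonnegative measures on a finite set, and $f\ge0$, write $\|f\|_{\mathcal M}=\max_{\mu\in\mathcal M}\sum_\omega\mu(\omega)f(\omega)$.

**Lemma A.1:** *If $\mathcal M$ contains a nonzero measure, then there are a compact set $\mathcal Q$ of probability distributions and a $\tau>0$ such that $\|f\|_{\mathcal M}\le\tau\|f\|_{\mathcal Q}\le2\|f\|_{\mathcal M}$ for all $f\ge0$.*

**Proof:** Let $\mu^*\in\mathcal M$ have the largest total mass, and call this mass $\tau$. Let $\mathcal Q$ consist of the distributions $\bigl(\mu+(1-|\mu|/\tau)\mu^*\bigr)/\tau$ for $\mu\in\mathcal M$, where $|\mu|$ is the total mass of $\mu$. ∎

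### Proof of Proposition 4.1

For a precise update $q=(q_x)$, a vector $t$, and $y\in S(t)$, let
$$E_q(t,y)=\{x:2^{t_y}q_x(y)<2^{t_z}q_x(z)\text{ for all }z\in S(t)\setminus\{y\}\}.$$

*Step 1: finitely many exclusion problems.* Fix $T$, the sets $W(t,y)$, and $x$. Let $F_y=\{t\in T:y\in S(t),\ x\notin W(t,y)\}$. For $p\in\Delta(\mathcal Y)$, define
$$\Phi(p)_y=\max_{t\in F_y}\ \min_{z\in S(t)\setminus\{y\}}2^{t_z-t_y}p(z),$$
where an empty maximum is 0. The map $\Phi$ is continuous. For each $\eta>0$, Brouwer's fixed-point theorem, applied to the normalization of $\Phi+\eta\mathbf1$, gives $p_\eta\in\Delta(\mathcal Y)$ and $m_\eta>0$ with
$$\Phi(p_\eta)+\eta\mathbf1=m_\eta p_\eta.$$

Suppose that $m_\eta>1$ for all $\eta$. Letting $\eta\to0$ along a subsequence gives $\Phi(p)=mp$ with $p\in\Delta(\mathcal Y)$ and $m\ge1$. Let $R$ be the support of $p$, let $u_y=\log p(y)$ for $y\in R$, and let $\lambda=\log m$. For $y\in R$, choose $t^y\in F_y$ attaining $\Phi(p)_y$. This value is positive, so $S(t^y)\subseteq R$. Thus (1) holds, contrary to our assumption.

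Hence $m_\eta\le1$ for some $\eta$, and we put $q_x=p_\eta$. Then $\Phi(q_x)\le q_x$, which says that $x\notin E_q(t,y)$ for all $t\in F_y$. Doing this for every $x$ gives $E_q(t,y)\subseteq W(t,y)$. Therefore
$$c_y(E_q(t,y))\le\rho2^{-t_y}\tag{2}$$
for all $t\in T$ and $y\in S(t)$.

*Step 2: all exclusion problems.* The condition $x\in E_q(t,y)$ is open in $q$. Since $\mathcal X$ is finite and $c_y$ is monotone, each inequality (2) defines a closed subset of the compact space $\Delta(\mathcal Y)^{\mathcal X}$. By Step 1, these subsets have the finite intersection property. So one $q$ satisfies (2) for all feasible $t$ with $2\le|S(t)|\le d$. If $t$ is feasible and $S(t)=\{y\}$, then (2) holds as well, since $c_y(\mathcal X)\le2^{-t_y}$.

For $z\ne y$ and any integer $N$, the vector with support $\{y,z\}$, $t_y=N$, and $t_z=0$ is feasible: take $B_z=\mathcal X$. Applying (2), letting $N\to\infty$, and summing over $z$ gives
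$$c_y(\{x:q_x(y)=0\})=0.\tag{3}$$

*Step 3: an arbitrary loss function.* Fix $L$ and a number $V>d^2v(L)$. At each $x$, an a priori minimax rule gives some action probability at least $1/d$. Choosing such an action partitions $\mathcal X$ into sets $G_b$, $b\in\mathcal A$, with
$$L(z,b)\,c_z(G_b)\le d\,v(L)\quad\text{for all }z\text{ and }b.$$

Fix $a$ and $y$ with $L(y,a)>0$. Let $Z_{a,y}$ be the set of $x$ such that $q_x(y)>0$ and $a$ minimizes expected loss under $q_x$. Take $x\in Z_{a,y}$. Every action has expected loss at least $q_x(y)L(y,a)$ under $q_x$. So there is a map $\zeta:\mathcal A\to\mathcal Y$ with $\zeta(a)=y$ and
$$q_x(\zeta(b))\,L(\zeta(b),b)\ge q_x(y)L(y,a)/k\quad\text{for all }b.$$
For $z\in\zeta(\mathcal A)$, let $\tau_z=\min\{L(z,b):\zeta(b)=z\}$. Then
$$\tau_zq_x(z)\ge q_x(y)L(y,a)/k>0,\tag{4}$$
and in particular $\tau_y\ge L(y,a)/k$. Define $t$ with support $\zeta(\mathcal A)$ by
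$$t_y=\Bigl\lfloor\log\frac{L(y,a)}{2kV}\Bigr\rfloor,\qquad t_z=\Bigl\lfloor\log\frac{\tau_z}V\Bigr\rfloor\quad(z\ne y).$$
The sets $B_z=\bigcup_{\zeta(b)=z}G_b$ partition $\mathcal X$ and satisfy $c_z(B_z)\le V/\tau_z\le2^{-t_z}$, so $t$ is feasible. For $z\in S(t)\setminus\{y\}$, (4) gives
$$2^{t_z}q_x(z)>\frac{\tau_zq_x(z)}{2V}\ge2^{t_y}q_x(y).$$
Thus $x\in E_q(t,y)$.

As $x$ ranges over $Z_{a,y}$, the vector $t$ is determined by $\zeta$. It is also determined by the numbers $\tau_z$, $z\ne y$, each of which is absent or takes one of $d$ values. So at most $J=\min\{k^{d-1},(d+1)^{k-1}\}$ vectors occur. By (2),
$$L(y,a)\,c_y(Z_{a,y})\le4k\rho VJ.$$
A rule $\delta$ based on $q$ uses only actions that minimize expected loss under $q_x$. Using (3) and summing over $a$ and $y$, we get $\|L_\delta\|\le4dk^2\rho VJ$. Now let $V$ decrease to $d^2v(L)$. ∎

### Proof of Theorem 4.2

Fix $T$. We construct the sets required by Proposition 4.1.

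*Supports of size two.* Call $i\in T$ a *maximal pair* if $|S(i)|=2$ and no other element of $T$ with the same support is $\ge i$. Let $W_2(t,y)$ be the union of the sets $B_y(i)$ over the maximal pairs $i$ with $y\in S(i)$ and $i_y\ge t_y$. A maximal pair is determined by its support and $i_y$, so
$$c_y(W_2(t,y))\le2(k-1)2^{-t_y}.$$

Suppose that $W(t,y)\supseteq W_2(t,y)$ for all $t$ and $y$, and that there is a conflict at $x$. Put $h_y=t^y_y+u_y$, and let $r\in R$ maximize $h_y$. For $z\in S(t^r)$ we have $t^r_z+u_z\ge h_r\ge h_z$, so $t^r_z\ge t^z_z$.

If $|S(t^r)|=2$, choose a maximal pair $i\ge t^r$ with the same support, and let $y$ be its label at $x$. Then $i_y\ge t^y_y$, so $x\in B_y(i)\subseteq W_2(t^y,y)$. This contradicts (1).

If $d=2$ or $k=2$, we can therefore take $W=W_2$ and $\rho=2k$. This proves part (a), and part (b) for $k=2$.

*Three outcomes.* Now let $k=3$. Define
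$$T^\downarrow=\{j\in\mathbb Z^{\mathcal Y}:j\le i\text{ for some }i\in T\}.$$
For $j\in T^\downarrow$ and an ordering $\pi$ of $\mathcal Y$, let $\mathrm{top}_\pi(j)$ be the lexicographically largest $i\in T$ with $i\ge j$, comparing coordinates in the order $\pi$. Write $e_w$ for the $w$th unit vector. Call $w$ *essential at $j$* if, for some $\xi\in\{0,1\}^{\mathcal Y}$ with $\xi_w=0$, we have $j+\xi\in T^\downarrow$ and $j+\xi+e_w\notin T^\downarrow$.

Let $y,z,w$ be the three outcomes in some order. For integers $a$ and $b$, let $M_{yz}(a,b)$ be the set of vectors $\mathrm{top}_\pi(j)$ such that $j\in T^\downarrow$, $j_y=a$, $j_z=b$, and

- $\pi$ begins with $w$, or
- $w$ is essential at $j$.

In the first case, $\mathrm{top}_\pi(j)$ does not depend on $j_w$, so there are at most 2 such vectors. In the second, $j_w$ is determined by $a$, $b$, and $\xi$, so there are at most $4\cdot6$. Hence $|M_{yz}(a,b)|\le26$.

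Let $W(t,y)$ be the union of $W_2(t,y)$ and all the sets $B_y(i)$ with $i\in M_{yz}(a,b)$, where $z\in S(t)\setminus\{y\}$ and $|b-t_z|\le a-t_y$. Each such $i$ has $i_y\ge a$, so
$$c_y(W(t,y))\le\Bigl(4+2\cdot26\sum_{m\ge0}(2m+1)2^{-m}\Bigr)2^{-t_y}=316\cdot2^{-t_y}.$$

Suppose that there is a conflict at $x$, and define $h_y$ and $r$ as above. We have already excluded $|S(t^r)|=2$, so $R=\mathcal Y$. Let $z(y)$ attain the minimum in (1), and let $w(y)$ be the remaining outcome. Define
$$j_r=t^r_r,\qquad j_z=\lfloor h_r+\lambda-u_z\rfloor\quad(z\ne r).$$
By (1), $j\le t^r$, so $j\in T^\downarrow$. We claim that
$$|j_{z(y)}-t^y_{z(y)}|\le j_y-t^y_y\quad\text{for all }y.\tag{5}$$
For $y=r$, both sides are 0. For $y\ne r$, the right side is $\lfloor h_r-h_y+\lambda\rfloor$. The integer $j_{z(y)}-t^y_{z(y)}$ equals $\lfloor h_r-h_y\rfloor$ if $z(y)\ne r$, and equals $h_r-h_y-\lambda$ if $z(y)=r$. Since $h_r\ge h_y$ and $\lambda\ge0$, (5) follows.

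Adding $\mathbf1$ to $j$ preserves (5). Since $T$ is finite and each of its vectors has a finite coordinate, we can do so until $j\in T^\downarrow$ and $j+\mathbf1\notin T^\downarrow$. The set $I$ of outcomes essential at $j$ is then nonempty.

Say that $i\in T$ *serves* $y$ if $i\in M_{y\,z(y)}(a,b)$ for some $a,b$ with $|b-t^y_{z(y)}|\le a-t^y_y$. In that case $B_y(i)\subseteq W(t^y,y)$. By (5), $\mathrm{top}_\pi(j)$ serves $y$ whenever $w(y)\in I$ or $\pi$ begins with $w(y)$. We find an $i$ that serves every outcome in its support.

If $|I|\ge2$, choose $\pi$ to begin with the inessential outcome, if there is one. Then $i=\mathrm{top}_\pi(j)$ serves all three outcomes.

Otherwise $I=\{y_0\}$. Whether $j+\xi$ lies in $T^\downarrow$ then depends only on $\xi_{y_0}$, so $j+e_{y_0}\notin T^\downarrow$. Consequently every $i'\in T$ with $i'\ge j$ has $i'_{y_0}=j_{y_0}$. Put $z_0=z(y_0)$ and $w_0=w(y_0)$, and let $i=\mathrm{top}_\pi(j)$ for $\pi=(w_0,z_0,y_0)$. This $i$ serves $y_0$. It serves $z_0$, since $w(z_0)\in\{y_0,w_0\}$. It also serves $w_0$ if $w(w_0)=y_0$.

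It remains to consider $w_0\in S(i)$ with $w(w_0)=z_0$ and $z(w_0)=y_0$. Obtain $j'$ from $j$ by raising coordinate $w_0$ to $i_{w_0}$. Every $i'\in T$ with $i'\ge j'$ agrees with $i$ at $w_0$ and $y_0$, and has $i'_{z_0}\le i_{z_0}$. So $i=\mathrm{top}_{\pi'}(j')$ for an ordering $\pi'$ that begins with $z_0$. The vector $j'$ still satisfies (5) for $y=w_0$, so $i$ serves $w_0$.

Finally, let $y$ be the label of $i$ at $x$. Then $x\in B_y(i)\subseteq W(t^y,y)$, contradicting (1). Proposition 4.1, with $\rho=316$, gives part (b). ∎

### Proof of Theorem 4.3

Fix a finite set $T$ of feasible vectors with supports of size 2 or 3. Put $\rho=n^{1/3}$. In this proof, $\lesssim$ hides factors that depend only on $k$.

*Step 1: edges and cycles.* For $t\in T$ and $y\in S(t)$, call $(t,y)$ *extreme* if no other $t'\in T$ with the same support satisfies $t'\ge t$ and $t'_y=t_y$. An *edge* is a triple $e=(t,y,z)$ with $(t,y)$ extreme and $z\in S(t)\setminus\{y\}$. Its *tail* is $y$, its *head* is $z$, and its *kind* is $(S(t),y,z)$. Put
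$$\alpha(e)=t_y,\qquad\beta(e)=t_z,\qquad B_e=B_z(t).$$
There are $\lesssim1$ kinds. An edge is determined by its kind, $\alpha(e)$, and $\beta(e)$, because two vectors that differ in only one coordinate are comparable. This is where we use $d=3$.

A *cycle at $x$* is a cyclic sequence of edges $e_1,\dots,e_m$, with $2\le m\le k$, such that the head of each edge is the tail of the next, $x\in B_{e_a}$ for all $a$, and
$$\sum_a\bigl(\beta(e_a)-\alpha(e_a)\bigr)\ge0.\tag{6}$$
A *transversal* is a family $(W_e)$ of subsets of $\mathcal X$ such that every cycle at every $x$ contains an edge $e$ with $x\in W_e$. The *cost* of an edge $e$ with tail $y$ is $2^{\alpha(e)}c_y(W_e)$.

It suffices to find a transversal in which every edge has cost $\lesssim\rho$. To see this, choose for each $(t,y)$ an extreme $(\hat t,y)$ with the same support, $\hat t\ge t$, and $\hat t_y=t_y$. Set
$$W(t,y)=B_y(\hat t)\cup\bigcup_zW_{(\hat t,y,z)}.$$
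Then $c_y(W(t,y))\lesssim\rho2^{-t_y}$. Suppose that there is a conflict at $x$. For each $y\in R$, the label of $\hat t^y$ at $x$ is some $z\in R\setminus\{y\}$, and (1) gives $\hat t^y_z+u_z\ge\hat t^y_y+u_y$. The resulting map $y\mapsto z$ on $R$ has a cycle, and summing the inequalities around it gives (6). So we have a cycle at $x$ with $x\notin W_e$ for all its edges, which is impossible. Proposition 4.1 now applies.

*Step 2: averaging.* It is enough to show that, for every strictly positive probability vector $\theta$ on the edges, some transversal has $\theta$-average cost $\lesssim\rho$. Indeed, there are finitely many transversals, so the minimax theorem then gives a random transversal in which each edge has expected cost $\lesssim\rho$. Let $W_e^*$ be the set of $x$ that belong to the random set $W_e$ with probability at least $1/k$. Cycles have at most $k$ edges, so $(W^*_e)$ is a transversal. Moreover, the indicator of $W_e^*$ is at most $k$ times the expected indicator of $W_e$. Hence $c_y(W_e^*)\le k\,E[c_y(W_e)]$.

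*Step 3: construction.* Fix $\theta$. Call two edges *parallel* if they have the same kind and the same value of $\beta$. Distinct parallel edges have distinct integer values of $\alpha$. Replace $\theta_e$ by
$$\sum_{e'\text{ parallel to }e}\theta_{e'}2^{-|\alpha(e)-\alpha(e')|/2}.$$
This only increases the weights, and their sum remains $\lesssim1$. The new weights satisfy $|\log\theta_e-\log\theta_{e'}|\le|\alpha(e)-\alpha(e')|/2$ for parallel edges. Define
$$g(e)=\alpha(e)+\log(\rho^2\theta_e).$$
Then
$$|g(e)-g(e')|\ge1/2\quad\text{for distinct parallel edges }e,e'.\tag{7}$$
Let $s_y(x)=-\log c_y(\{x\})$, which may be infinite. For an edge $e$ with tail $y$ and head $z$, we let $W_e$ consist of two parts.

The *first part* contains every $x$ with $s_y(x)=\infty$; these add nothing to the cost. It also contains each $x\in B_e$ such that $s_y(x)$ and $s_z(x)$ are finite and
$$g(e)\le s_y(x)-\tfrac12\bigl(s_z(x)-\beta(e)\bigr).\tag{8}$$
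Note that $s_z(x)\ge\beta(e)$ whenever $x\in B_e$. Including $x$ adds at most
$$\theta_e2^{\alpha(e)-s_y(x)}=\rho^{-2}2^{g(e)-s_y(x)}$$
to the weighted cost. Fix $x$, a kind, and a value $\beta\le s_z(x)$. By (7) and (8), the sum of these terms over the corresponding parallel edges is $\lesssim\rho^{-2}2^{-(s_z(x)-\beta)/2}$. Summing over $\beta$, the kinds, and $x$, the first parts have total weighted cost $\lesssim n\rho^{-2}=\rho$.

For the *second part*, write $e'\to e$ if the head of $e'$ is the tail of $e$. Define
$$Q(e)=\sum_{e'\to e}\theta_{e'}2^{-|g(e)-\beta(e')|/6}$$
and, for $e'\to e$,
$$G(e',e)=2^{-|g(e)-\beta(e')|/6}\sqrt{\theta_{e'}Q(e')/Q(e)}.$$
By (7), the sum of $Q$ over a class of parallel edges is $\lesssim\sum_{e'}\theta_{e'}\lesssim1$. By the Cauchy–Schwarz inequality and the definition of $Q(e)$,
$$\Bigl(\sum_{e'\to e}G(e',e)\Bigr)^2\le\sum_{e'\to e}2^{-|g(e)-\beta(e')|/6}Q(e')\lesssim1.$$
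The last step sums first over each parallel class and then over $\beta(e')$ and the kinds. The second part of $W_e$ is the union of the sets $B_{e'}$ such that $e'\to e$ and
$$2^{\alpha(e)-\beta(e')}\le\rho\,G(e',e).\tag{9}$$
Since $c_y(B_{e'})\le2^{-\beta(e')}$, its cost is at most $\rho\sum_{e'\to e}G(e',e)\lesssim\rho$.

*Step 4: this is a transversal.* Suppose that $e_1,\dots,e_m$ is a cycle at $x$ with $x\notin W_{e_a}$ for all $a$. Indices are taken modulo $m$. Let $y_a$ be the tail of $e_a$; each $s_{y_a}(x)$ is finite. Put $\zeta_a=g(e_a)-\beta(e_{a-1})$.

Since $x\in B_{e_{a-1}}$, inequality (9) fails for each pair $(e_{a-1},e_a)$. Take logarithms and sum over $a$. The terms involving $Q$ are finite and cancel. Using (6) twice, we get
$$0\ge\sum_a\bigl(\alpha(e_a)-\beta(e_{a-1})\bigr)>\frac12\sum_a\bigl(g(e_a)-\alpha(e_a)\bigr)-\frac16\sum_a|\zeta_a|\ge\frac12\sum_a\zeta_a-\frac16\sum_a|\zeta_a|.$$
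Thus $\sum_a|\zeta_a|>3\sum_a\zeta_a$.

On the other hand, let
$$\tau_a=s_{y_{a+1}}(x)-\beta(e_a)\ge0,\qquad\sigma_a=g(e_a)-s_{y_a}(x)+\tau_a/2.$$
Since (8) fails, $\sigma_a>0$. We have $\zeta_a=\sigma_a-\tau_a/2+\tau_{a-1}$, and so
$$\sum_a|\zeta_a|\le\sum_a\sigma_a+\frac32\sum_a\tau_a\le3\Bigl(\sum_a\sigma_a+\frac12\sum_a\tau_a\Bigr)=3\sum_a\zeta_a.$$
This is a contradiction. ∎

### Proof of Theorem 5.2

Use Example 5.1 with $r=3$ if $d=3$, and with $r=2$ if $d\ge4$. Duplicate alternatives as needed to obtain exactly $d$ actions. Let $\mathcal M=\{\mu_0,\dots,\mu_n\}$, and obtain $\mathcal P$ from Lemma A.1.

We first exhibit good plans. For $L_1$, always taking the default has $\mathcal M$-norm at most $w_1+1\le2w_1$. For $L_{x,y}$, take the default at $x$, the action attached to outcome 3 at each $x'<x$, and the action attached to outcome 4 at each $x'>x$. The terms $\eta\mathbf1$ contribute at most 1 under each measure. The remaining terms contribute at most $w_y$ under $\mu_x$, at most 1 under $\mu_0$, and at most $\rho^{r-1}/n\le1$ under any other $\mu_{x'}$. So this plan has $\mathcal M$-norm at most $2w_y$.

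Now fix any update $K$, and put $N_x(f)=\sup_{q\in K_x}E_q[f]$. For each $x$ there is a $y\in\{1,\dots,r\}$ with
$$N_x(e_{x,y^+})\le N_x(e_{x,y}),\tag{10}$$
since these numbers cannot increase strictly around a cycle. Consider the corresponding loss function, which is $L_1$ if $y=1$ and $L_{x,y}$ otherwise. Suppose that a minimax action for $K_x$ gives the default probability $p$. Comparing it with the alternative $e_{x,y^+}/4$ gives
$$p\bigl(N_x(e_{x,y})+\eta\bigr)\le N_x(e_{x,y})/4,$$
so $p<1/4$.

Suppose that (10) holds for some $x$ and some $y\ge2$. Each alternative $e_{x,z}/4$ of $L_{x,y}$ has $z\in\{1,3,4\}$ and $w_z\ge\rho w_y$. So every rule based on $K$ has loss at least $3\rho w_y/16$ under $\mu_x$.

Otherwise, (10) holds with $y=1$ for every $x$. Then every rule for $L_1$ based on $K$ has loss at least $3n/16=3\rho w_1/16$ under $\mu_0$.

In both cases the ratio of $\mathcal M$-norms is at least $3\rho/32$. By Lemma A.1, the price of $K$ is at least $3\rho/64\ge\rho/32$. ∎

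### Proof of Theorem 6.1

For a function $f$ on $\mathcal X\times\mathcal Y$, write $f_x=f(x,\cdot)$. Products of vectors are coordinatewise, and $|\cdot|_2$ is the Euclidean norm.

*Upper bounds.* Let $\Omega$ be the set of pairs that have positive probability under some element of $\mathcal P$. Choose $m$ in the compact convex hull of the vectors $(\Pr(x,y)^2)_{x,y}$, $\Pr\in\mathcal P$, so as to maximize $\sum_\Omega\log m(x,y)$. First-order optimality gives
$$\sum_\Omega\Pr(x,y)^2/m(x,y)\le|\Omega|\le nk\quad\text{for all }\Pr\in\mathcal P.$$
Put $w=\sqrt m$. For $f\ge0$,
$$|wf|_2\le\|f\|\le\sqrt{nk}\,|wf|_2.\tag{11}$$
The left inequality holds because $|wf|_2^2$ is an average of terms $\sum\Pr(x,y)^2f(x,y)^2\le\|f\|^2$. The right one is Cauchy–Schwarz.

Observations with $w_x=0$ are impossible and can be ignored. Let $f$ be the loss of an a priori minimax rule, and let $g$ be the loss of a rule based on the update under consideration.

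For part (a), let $q_x$ be proportional to $w_x$. Then
$$|w_xg_x|_2\le\sum_yw_x(y)g_x(y)\le\sum_yw_x(y)f_x(y)\le\sqrt k\,|w_xf_x|_2.$$
By (11), $\|g\|\le k\sqrt n\,\|f\|$.

For part (b), obtain $K_x$ by applying Lemma A.1 to $\{w_xb:b\ge0,\ |b|_2\le1\}$. Then $|w_xg_x|_2\le2|w_xf_x|_2$, and (11) gives $\|g\|\le2\sqrt{nk}\,\|f\|$. Alternatively, apply the lemma to $\mathcal M_x=\{\Pr(x,\cdot):\Pr\in\mathcal P\}$. Then
$$\|g\|\le\sum_x\|g_x\|_{\mathcal M_x}\le2\sum_x\|f_x\|_{\mathcal M_x}\le2n\|f\|.$$
Use the better of these two updates.

*Lower bounds.* Let $\mathcal X=\{1,\dots,n\}$, and suppose that $\mathcal Y$ contains 1 and 2. Color the cells $(x,y)$ with $\chi$ colors. Let $\|f\|_0$ be the sum, over the colors, of the largest value of $f$ on a cell of that color.

Put $M=2\chi nk$, $s(x,1)=M^x$, $s(x,2)=M^{-x}$, and $s(x,y)=1$ for all other $y$. The function $f\mapsto\|sf\|_0$ has the form $\|f\|_{\mathcal M}$, where each measure in $\mathcal M$ picks one cell of each color and gives it mass $s(x,y)$. Obtain $\mathcal P$ from Lemma A.1. Given an update $K$, now write $N_x(b)=\sup_{q\in K_x}E_q[b/s_x]$.

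*Claim.* If $f,g\ge0$, $\|f\|_0\le1$, and $N_x(g_x)\le N_x(f_x)$ for all $x$, then the price of $K$ is at least $\min\{nk,\|g\|_0\}/64$.

To prove the claim, let $\eta=1/\chi$. Consider the loss function that has, for each $x$, two actions with loss vectors
$$a_x=(f_x+\eta\mathbf1)/s_x,\qquad b_x=(g_x+\eta\mathbf1)/(4s_x).$$
Choosing $a_x$ at each $x$ has $\mathcal M$-norm at most 2. Since
$$N_x(g_x+\eta\mathbf1)/4\le N_x(f_x+\eta\mathbf1)/2,$$
and the right side is positive, a rule based on $K$ gives $a_x$ probability at most $1/2$ at $x$.

After multiplication by $s_x$, the first two coordinates of any action indexed by $x'\ne x$ sum to at least $M\eta/4$. If these actions have total probability at least $1/4$ at some $x$, then the rule has $\mathcal M$-norm at least $M\eta/32=nk/16$. Otherwise, it gives $b_x$ probability at least $1/4$ at every $x$, and has $\mathcal M$-norm at least $\|g\|_0/16$. Lemma A.1 now gives the claim.

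In the two colorings below, all unused cells receive one extra color.

For part (a), let $h=\lfloor k/2\rfloor$ and $m=\lfloor\sqrt n\rfloor$. Index $m^2$ observations by pairs $(i,j)\in\{1,\dots,m\}^2$, and choose $h$ "left" and $h$ "right" outcomes. At observation $(i,j)$, the left cells get color $(\mathrm{left},i)$ and the right cells get color $(\mathrm{right},j)$.

For a precise update, $N_x$ is linear. Say that the color with the larger total weight *wins* at $x$, breaking ties arbitrarily. Some color wins at least $m/2$ times; let $f$ be its indicator. At each observation where it wins, let $g$ equal $h$ on the lightest cell of the losing color, and let $g$ be 0 elsewhere. Then $N_x(g_x)\le N_x(f_x)$. The losing colors are distinct, so $\|g\|_0\ge hm/2\ge k\sqrt n/12$. The claim gives part (a).

For part (b), let $h=\min\{\lfloor k/2\rfloor,n\}$ and $\ell=\lfloor\sqrt{n/h}\rfloor$. Choose $h$ left and $h$ right outcomes, each group indexed by $\mathbb Z_h$. Index $\ell^2h\le n$ observations by triples $(i,j,r)\in\{1,\dots,\ell\}^2\times\mathbb Z_h$. At observation $(i,j,r)$, left outcome $u$ gets color $(\mathrm{left},u,i)$ and right outcome $u$ gets color $(\mathrm{right},u,j)$.

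At this observation, compare left outcome $u$ with right outcome $u+r$, for each $u$. The cell whose indicator has the larger value of $N_x$ wins, with ties broken arbitrarily. There are $m=h\ell$ colors on each side, and each left color meets each right color exactly once. So some color wins at least $m/2$ comparisons. These occur at distinct observations and against distinct colors.

Let $f$ be the indicator of that color, and let $g$ be the indicator of the cells that it beats. Then $N_x(g_x)\le N_x(f_x)$ for all $x$, and
$$\|g\|_0\ge m/2\ge\sqrt{nh}/4\ge\sqrt{n\min(n,k)}/7.$$
The claim gives part (b). ∎
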